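# Accelerated inertial projection algorithms with long step sizes for minimum-norm solutions of variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tan and Li proved that two inertial projection algorithms converge strongly to the minimum-norm solution of a solvable variational inequality in a Hilbert space when the operator is pseudomonotone, Lipschitz continuous and sequentially weakly continuous. We reach the same conclusion, under weaker hypotheses of Minty type, with an algorithm that is provably accelerated. Let the operator be $L$-Lipschitz and differ from the gradient of a convex function by an $M$-Lipschitz map; $M=L$ is always admissible. Let $R$ be the norm of the minimum-norm solution. The algorithm is given neither these constants nor the decomposition. If its initial step is at least $1/L$, it reaches residual $\varepsilon$ after $O(\sqrt{LR/\varepsilon}\,(1+MR/\varepsilon)^{3/2})$ evaluations and projections, plus a start-up cost independent of $\varepsilon$. For monotone operators the exponent $3/2$ drops to $1/2$. Among deterministic methods in $\ell^2$, the second bound is optimal for monotone problems and the first is optimal under our Minty-type hypotheses. Whether the first is optimal for pseudomonotone operators alone is left open.

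**KEYWORDS** Variational inequality problem; minimum-norm solution; inertial method; pseudomonotone operator; oracle complexity

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 47J25; 65K15; 90C60

## 1. Introduction

This paper develops a strongly convergent projection algorithm for pseudomonotone variational inequalities in which inertia provably reduces the work. Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $A:C\to\mathcal H$. We consider the problem

$$\text{find }x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{VIP}$$

and write $\mathrm{VI}(C,A)$ for its solution set. This is the zero set of $T=A+N_C$, where $N_C$ is the normal cone. We call $\operatorname{dist}(0,Ty)$ the *residual* of $y\in C$.

The extragradient method [1] and its variants with one projection onto $C$ [2–4] are the standard explicit methods for (VIP). They are often combined with an anchoring term, which produces strong convergence, and with an inertial term modelled on accelerated gradient methods [5,6]. Tan and Li [7] proposed two algorithms of this kind. One of them reads as follows.

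**Algorithm 1.1** (Algorithm 3.2 of Tan and Li [7])

$$\begin{aligned}
w_n&=(1-\theta_n)\big(x_n+\tau_n(x_n-x_{n-1})\big),& y_n&=P_C(w_n-\beta\chi_nAw_n),\\
\eta_n&=w_n-y_n-\beta\chi_n(Aw_n-Ay_n),& x_{n+1}&=w_n-\sigma\frac{\langle w_n-y_n,\eta_n\rangle}{\|\eta_n\|^2}\eta_n .
\end{aligned}$$

Here $\sigma\in(0,2)$, $\theta_n\to0$, $\sum\theta_n=\infty$ and $\tau_n\|x_n-x_{n-1}\|=o(\theta_n)$. The steps $\chi_n$ are computed from difference quotients of $A$, and their increases are summable.

**Theorem 1.1 ([7, Theorems 3.1 and 3.2]):** *Let $A$ be pseudomonotone and Lipschitz continuous on $\mathcal H$ and sequentially weakly continuous on $C$, and let $\mathrm{VI}(C,A)\neq\emptyset$. With the parameters prescribed in [7], both algorithms of that paper converge strongly to the minimum-norm solution.*

This theorem has no rate, and its proof treats inertia as a vanishing error. For other methods, with $L$ a Lipschitz constant and $R$ the initial distance to a solution, the standard bounds for reaching residual $\varepsilon$ are $O(L^2R^2/\varepsilon^2)$ evaluations under a Minty condition [8] and $O(LR/\varepsilon)$ under monotonicity; see [9–12]. Recent adaptive methods for monotone problems include [13,14]. The two bounds do not improve when $A$ is a convex gradient, as in both applications treated in [7], or is close to one.

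To measure this closeness, we say that $A$ has *defect* $M$ if

$$A=\nabla f+B\quad\text{on }C,\qquad f\text{ convex},\qquad B\ \ M\text{-Lipschitz},\tag{1}$$

where $f$ is differentiable on a neighbourhood of $C$. Every $L$-Lipschitz operator has defect $L$ (take $f=0$), so (1) is not an additional hypothesis.

Three earlier lines of work are closest to ours. Chen, Lan and Ouyang [15] obtain accelerated gap bounds for sums (1) with $B$ monotone, but they evaluate $\nabla f$ and $B$ separately. Azizian et al. [16] use only values of $A$, but their acceleration rests on a known spectral region and is local for nonlinear operators. Liu et al. [17] solve weakly monotone problems with a Minty solution by inexact proximal steps. Applied to (1), that approach needs $M$ as an input, and an extragradient inner solver spends about $L/M$ evaluations per step.

Our contributions are the following.

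1. Algorithm 3.2 below converges strongly to the minimum-norm solution under conditions implied by those of Theorem 1.1 (Theorem 3.1). It uses only $P_C$ and values of $A$ on $C$. It is not told $L$, $M$, $R$, $f$, or whether $A$ is monotone.

2. If the initial step is at least $1/L$, then, apart from a start-up cost independent of $\varepsilon$, it reaches residual $\varepsilon$ within
$$O\Big(\sqrt{\tfrac{LR}{\varepsilon}}+\tfrac{L^{1/2}M^{3/2}R^2}{\varepsilon^2}\Big)\ \text{evaluations, and within}\ \ O\Big(\sqrt{\tfrac{LR}{\varepsilon}}+\tfrac{\sqrt{LM}\,R}{\varepsilon}\Big)\ \text{if $A$ is monotone}$$
(Theorem 3.2). For $M=L$ these are the two standard bounds. For $M\ll L$ and $\varepsilon\ll LR$ they are of smaller order, and for $M=0$ both give the accelerated rate of convex minimization. To our knowledge, such bounds have not been obtained without access to the decomposition (1).

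3. For deterministic methods in $\ell^2$, the first bound is optimal under our conditions and the second is optimal for monotone operators, up to absolute constants and for all $0\le M\le L$ (Theorem 4.1).

Unlike Algorithm 1.1, our method has inner loops and may discard finitely many trial steps.

Section 2 contains preliminary facts, and Section 3 the algorithm and its analysis. Section 4 constructs the examples behind the lower bounds. Section 5 returns to the applications of [7], and Section 6 concludes.

## 2. Preliminaries

An operator $A:C\to\mathcal H$ is called

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
2. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$;
3. *sequentially weakly continuous* if $x_k\rightharpoonup x$ in $C$ implies $Ax_k\rightharpoonup Ax$.

For $y\in C$ we have $N_C(y)=\{u:\langle u,x-y\rangle\le0\ \forall x\in C\}$. The metric projection satisfies

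$$u-P_Cu\in N_C(P_Cu),\qquad u\in\mathcal H.\tag{2}$$

We use the classical fact that a variational inequality with a Lipschitz, strongly monotone operator has exactly one solution.

The set of *Minty solutions* is

$$\Omega=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.$$

It is closed and convex. It is contained in $\mathrm{VI}(C,A)$ if $A$ is continuous, and it contains $\mathrm{VI}(C,A)$ if $A$ is pseudomonotone. By the definition of $N_C$,

$$\langle v,y-p\rangle\ge0\qquad\text{for all }p\in\Omega,\ y\in C,\ v\in Ty.\tag{3}$$

The first lemma is a standard one (compare [7, Lemma 3.2]); we include a proof.

**Lemma 2.1:** *Let $A$ be pseudomonotone and sequentially weakly continuous on $C$. If $y_k\rightharpoonup z$, $v_k\in Ty_k$ and $v_k\to0$, then $z\in\Omega$.*

**Proof:** We have $z\in C$, and it suffices to show that $z\in\mathrm{VI}(C,A)$. Suppose that $\langle Az,u-z\rangle<0$ for some $u\in C$, and put $z_t=z+t(u-z)$ for $0<t<1$. Since $\langle Ay_k,u-y_k\rangle\ge\langle v_k,u-y_k\rangle\to0$,

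$$\liminf_k\langle Ay_k,z_t-y_k\rangle\ge-(1-t)\langle Az,u-z\rangle>0.$$

Pseudomonotonicity gives $\langle Az_t,z_t-y_k\rangle\ge0$ for large $k$, and hence $\langle Az_t,u-z\rangle\ge0$. Letting $t\to0$ yields a contradiction. ■

**Lemma 2.2 ([25, Lemma 2.5]):** *Let $V_n\ge0$ satisfy $V_n\le(1-\theta_n)V_{n-1}+\theta_n\beta_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup\beta_n\le0$. Then $V_n\to0$.*

## 3. Main results

We work under the following conditions.

**(C1)** The set $\Omega$ is nonempty.

**(C2)** The operator $A$ is $L$-Lipschitz on $C$ and has defect $M\in[0,L]$.

**(C3)** If $y_k\rightharpoonup z$, $v_k\in Ty_k$ and $v_k\to0$, then $z\in\Omega$.

By Lemma 2.1, the hypotheses of Theorem 1.1 imply (C1)–(C3). Put $x^*=P_\Omega0$ and $R=\|x^*\|$. Applying (C3) to constant sequences gives $\mathrm{VI}(C,A)=\Omega$, so under (C1)–(C3) the point $x^*$ is the minimum-norm solution.

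The method has two parts. Algorithm 3.1 replaces the projection step of Algorithm 1.1. It approximately solves $w\in y+\chi Ty$ from a guess $s$, for a step $\chi$ that may be far larger than $1/L$. It maintains an estimate $\hat L$, which is kept from one call to the next.

---

**Algorithm 3.1** The inertial long step

**Initialization:** Given $w,s\in\mathcal H$ and $\chi>0$, set $j=0$, $\kappa_0=1/\chi$, $c_0=w$ and $q_0=P_Cs$. Write $G_jy=Ay+\kappa_j(y-c_j)$.

**Step 1.** Set $u=z=q_j$ and $\Gamma=0$. While $\kappa_j\Gamma<2^{15}$, do the following. Let $a>0$ solve $2(\hat L+\kappa_j)a^2=\Gamma+a$, and compute

$$\Gamma^+=\Gamma+a,\quad t=\frac{\Gamma u+az}{\Gamma^+},\quad z^+=P_C(z-aG_jt),\quad u^+=\frac{\Gamma u+az^+}{\Gamma^+}.$$

If $\|Au^+-At\|\le\hat L\|u^+-t\|$, replace $(\Gamma,u,z)$ by $(\Gamma^+,u^+,z^+)$. Otherwise discard this trial and double $\hat L$.

**Step 2.** Set $j:=j+1$, and then $q_j=u$, $\kappa_j=4\kappa_{j-1}$ and $c_j=\frac14c_{j-1}+\frac34q_j$.

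**Step 3.** Compute $y=P_C(c_j-Aq_j/\kappa_j)$. If

$$\|Ay-Aq_j\|\le\tfrac14\kappa_j\|y-q_j\|,\tag{4}$$

return $y$ and $v=Ay-Aq_j+\kappa_j(c_j-y)$. Otherwise go to Step 1.

---

**Algorithm 3.2** The anchored method with long step sizes

**Initialization:** Take $\chi_0>0$. Set $\hat L=1/\chi_0$, $\chi_1=\chi_0$, $\xi=2$, $x_1=v_0=0$ and $n=1$.

**Step 1.** Put $\Lambda_n=\chi_1+\dots+\chi_n$ and $\theta_n=\chi_n/\Lambda_n$, and compute

$$w_n=(1-\theta_n)x_n,\qquad s_n=(1-\theta_n)(x_n-\chi_nv_{n-1}).$$

**Step 2.** Obtain $(y_n,v_n)$ from Algorithm 3.1 with input $(w_n,s_n,\chi_n)$, and put $r_n=y_n+\chi_nv_n-w_n$. If

$$\|r_n\|\le\tfrac19\|y_n-s_n\|,\tag{5}$$

accept the pair and go to Step 3. Otherwise *restart*: set $\chi_1:=\chi_n/2$, $\xi:=1$, $n:=1$, and go to Step 1.

**Step 3.** Compute $x_{n+1}=w_n-\chi_nv_n$ and $\chi_{n+1}=\xi\chi_n$. Increase $n$ by one and go to Step 1.

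---

**Remark 3.1:**

(i) The operator is evaluated only on $C$. By (2), $v_n\in Ty_n$, so $\|v_n\|$ is a computable bound for the residual of $y_n$.

(ii) The restarts divide the run into *cycles*. In the first cycle the step doubles at each iteration and $\theta_n=2^{n-1}/(2^n-1)$. In later cycles the step is constant and $\theta_n=1/n$. In every cycle, $\chi_n$ is nondecreasing, $\theta_n$ is nonincreasing, and $\theta_n\le2/3$ for $n\ge2$.

(iii) The ingredients have known origins. A relative error test followed by an explicit correction is due to Solodov and Svaiter [18]. The anchored prediction and the potential in Lemma 3.4(ii) follow [9,10,19,20]. Step 1 of Algorithm 3.1 is Nesterov's method in the form of [21], applied here to an operator that need not be a gradient. Step 2 is the recursive regularization of [22,23]; see also [12]. Accelerated solution of proximal subproblems is used for nonconvex minimization in [24].

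From now on we assume $L\chi_0\ge1$. This does not restrict the convergence theorem, since $L$ can be enlarged. It can also be arranged without knowing $L$, by taking $\chi_0=\|u-u'\|/\|Au-Au'\|$ for any $u,u'\in C$ with $Au\ne Au'$. We count evaluations of $A$ and projections onto $C$ as *operations*. Constants hidden in $O(\cdot)$ are absolute.

The first lemma bounds the cost of a long step.

**Lemma 3.1:** *Assume (C2). Over the whole run, at most $\log_2(2L\chi_0)$ trials are discarded in Step 1 of Algorithm 3.1. Apart from these, a call with step $\chi$ ends after $O(1+\sqrt{L\chi})$ operations.*

**Proof:** A trial is discarded only if $\hat L<L$. Hence $\hat L\le2L$ throughout, which gives the first claim. Since $a/\sqrt{\Gamma^+}=(2(\hat L+\kappa_j))^{-1/2}$, each retained trial satisfies

$$\frac1{2\sqrt{2(2L+\kappa_j)}}\le\sqrt{\Gamma^+}-\sqrt\Gamma=\frac a{\sqrt{\Gamma^+}+\sqrt\Gamma}\le\frac1{\sqrt{2\kappa_j}}.\tag{6}$$

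Thus level $j$ has at most $1+512\sqrt{1+2L/\kappa_j}$ retained trials. Step 1 is run at a level $j\ge1$ only if (4) failed there, which forces $\kappa_j<4L$. Such a level therefore costs $O(\sqrt{L/\kappa_j})=O(2^{-j}\sqrt{L\chi})$ operations. Summing over $j$ and adding level $0$ proves the claim. ■

The next lemma shows that the admissible step size is governed by $M$ rather than $L$.

**Lemma 3.2:** *Assume (C2) and $\chi M\le1/300$. Then the output of Algorithm 3.1 satisfies $\|y+\chi v-w\|\le\frac19\|y-s\|$.*

**Proof:** By (1), $G_j$ is strongly monotone with modulus $\kappa_j-M\ge\kappa_j/2$. Let $p_j$ be the zero of $G_j+N_C$, and put $D_j=\|q_j-p_j\|$. We first show that

$$\|q_{j+1}-p_j\|\le2^{-7}D_j.\tag{7}$$

Fix a level, drop the index $j$, and define

$$F(x)=f(x)+\langle Bp,x\rangle+\tfrac\kappa2\|x-c\|^2 .$$

This function is $\kappa$-strongly convex, and $\|Gx-\nabla F(x)\|\le M\|x-p\|$ on $C$. In particular $\nabla F(p)=Gp$, so $F(x)-F(p)\ge\frac\kappa2\|x-p\|^2$ on $C$.

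Consider a retained trial. Convexity gives $f(u^+)\le f(t)+\langle\nabla f(u^+),u^+-t\rangle$, and the test gives $\|\nabla f(u^+)-\nabla f(t)\|\le(\hat L+M)\|u^+-t\|$. Since $M\le\kappa/2$,

$$F(u^+)\le F(t)+\langle\nabla F(t),u^+-t\rangle+(\hat L+\kappa)\|u^+-t\|^2 .$$

We have $\Gamma^+(u^+-t)=\Gamma(u-t)+a(z^+-t)=a(z^+-z)$. Multiply the last inequality by $\Gamma^+$, and use convexity between $t$ and $u$ and strong convexity between $t$ and $p$. This gives

$$\Gamma^+F(u^+)\le\Gamma F(u)+aF(p)-\tfrac{a\kappa}2\|t-p\|^2+a\langle\nabla F(t),z^+-p\rangle+\tfrac12\|z^+-z\|^2.\tag{8}$$

By (2),

$$a\langle Gt,z^+-p\rangle\le\tfrac12\big(\|z-p\|^2-\|z^+-p\|^2-\|z^+-z\|^2\big),$$

and by Young's inequality,

$$\langle\nabla F(t)-Gt,z^+-p\rangle\le\tfrac\kappa2\|t-p\|^2+\tfrac{M^2}{2\kappa}\|z^+-p\|^2 .$$

Put $\Phi=\Gamma(F(u)-F(p))+\frac12\|z-p\|^2$. Inserting both estimates in (8), we obtain

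$$\Phi^+\le\Phi+\frac{aM^2}\kappa\Phi^+.\tag{9}$$

By (6), the final value $\bar\Gamma$ of $\Gamma$ satisfies $2^{15}\le\kappa\bar\Gamma\le182^2$. Hence $\bar\Gamma M^2/\kappa\le(182/300)^2<1/2$. Let $\bar\Phi$ be the largest value of $\Phi$ at this level. Summing (9) gives $\bar\Phi\le\frac12D^2+\frac12\bar\Phi$. The final $u$ therefore satisfies $\frac12\kappa\bar\Gamma\|u-p\|^2\le D^2$, which proves (7).

Next, the definition of $c_j$ gives

$$G_jx=G_{j-1}x+\tfrac34\kappa_j(x-q_j).\tag{10}$$

Thus $\frac34\kappa_j(q_j-p_j)\in(G_{j-1}+N_C)p_j$, and monotonicity yields $\langle q_j-p_j,p_j-p_{j-1}\rangle\ge0$. It follows that $D_j\le\|q_j-p_{j-1}\|$. With (7) we get

$$D_j\le2^{-7j}D_0,\qquad\|q_{j+1}-q_j\|\le2D_j.$$

Let $J\ge1$ be the index at which the algorithm returns. Then

$$Ay-Aq_J=v+\kappa_J(y-c_J)\in(G_J+N_C)y.$$

Strong monotonicity and (4) give $\|y-p_J\|\le\frac12\|y-q_J\|$, and so $\|y-q_J\|\le2D_J$. Consequently

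$$\|y-q_i\|\le2\sum_{j=i}^JD_j\le\tfrac83\,2^{-7i}D_0,\qquad1\le i\le J.$$

Put $r=y+\chi v-w$. By (10),

$$r/\chi=Ay-Aq_J-\tfrac34\sum_{i=1}^J\kappa_i(y-q_i).$$

Since $\chi\kappa_i=4^i$,

$$\|r\|\le\Big(\tfrac12\,32^{-J}+2\sum_{i\ge1}32^{-i}\Big)D_0\le\Big(\tfrac1{64}+\tfrac2{31}\Big)D_0\le\tfrac1{11}D_0.$$

Finally, $r/\chi\in(G_0+N_C)y$ gives $\|y-p_0\|\le2\|r\|$. Therefore

$$11\|r\|\le D_0\le\|s-p_0\|\le\|y-s\|+2\|r\|,$$

which is the assertion. ■

The next two lemmas concern the accepted iterations of a single cycle. Put $g_0=0$, $\theta_0=1$ and

$$g_n=\Lambda_nv_n\ \ (n\ge1),\qquad h_n=\theta_n(g_n+x^*)\ \ (n\ge0).$$

Then $\chi_nv_n=\theta_ng_n$ and $y_n-s_n=r_n-\theta_n(g_n-g_{n-1})$. Hence (5) and $\theta_n\le\theta_{n-1}$ imply

$$\|r_n\|\le\tfrac18\theta_n\|g_n-g_{n-1}\|\le\tfrac18(\|h_n\|+\|h_{n-1}\|).\tag{11}$$

**Lemma 3.3:** *Assume (C1) and (C2), and let $V_n=\|x_{n+1}-x^*\|^2+\frac38\|h_n\|^2$. Then*

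$$V_n+\tfrac14\|h_n\|^2\le(1-\theta_n)V_{n-1}+2\theta_n\langle x^*,x^*-y_n\rangle,\qquad n\ge2,\tag{12}$$

*and*

$$V_n\le16R^2,\qquad\|y_n-x^*\|\le6R,\qquad\chi_n\|v_n\|\le8R,\qquad n\ge1.\tag{13}$$

**Proof:** Step 3 can be written as $(x_{n+1}-x^*)+h_n=(1-\theta_n)(x_n-x^*)$. Squaring and using $x_{n+1}=y_n-r_n$, we get

$$\|x_{n+1}-x^*\|^2+\|h_n\|^2=(1-\theta_n)^2\|x_n-x^*\|^2-2\langle h_n,y_n-x^*\rangle+2\langle h_n,r_n\rangle.$$

By (3), $\langle h_n,y_n-x^*\rangle\ge\theta_n\langle x^*,y_n-x^*\rangle$. By (11), $2\langle h_n,r_n\rangle\le\frac38\|h_n\|^2+\frac18\|h_{n-1}\|^2$. Thus

$$V_n+\tfrac14\|h_n\|^2\le(1-\theta_n)^2\|x_n-x^*\|^2+\tfrac18\|h_{n-1}\|^2+2\theta_n\langle x^*,x^*-y_n\rangle.\tag{14}$$

For $n\ge2$ we have $\frac18\le\frac38(1-\theta_n)$, and (12) follows.

Set $V_0=\frac38\|h_0\|^2=\frac38R^2$. From (11) and $1+\frac14\sqrt{8/3}<\frac32$,

$$\|y_n-x^*\|\le\tfrac32\max\{V_n,V_{n-1}\}^{1/2}.\tag{15}$$

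Suppose that $n$ is the first index with $V_n>16R^2$. If $n=1$, then (14) and (15) give $V_1\le R^2/8+3R\sqrt{V_1}<V_1$. If $n\ge2$, then (12) and (15) give $V_n\le(1-\theta_n)V_n+3\theta_nR\sqrt{V_n}$, so $V_n\le9R^2$. Both cases are impossible, which proves the first bound in (13). The second follows from (15). The third follows from $\chi_nv_n=h_n-\theta_nx^*$ and $\|h_n\|\le7R$. ■

**Lemma 3.4:** *Assume (C1) and (C2).*

*(i) In a cycle with constant step $\chi$, we have $\min_{1\le k\le n}\|v_k\|\le17R/(\chi\sqrt n)$.*

*(ii) If $A$ is monotone, then $\|v_n\|\le2R/\Lambda_n$ in every cycle.*

**Proof:** (i) The case $n=1$ is contained in (13). For $n\ge2$, sum (12) over $n/2<k\le n$. The numbers $\theta_k=1/k$ in this range add up to at most $1$, so (13) gives

$$\tfrac14\sum_{n/2<k\le n}\|h_k\|^2\le16R^2+12R^2.$$

Some $k$ in the range thus has $\|h_k\|\le15R/\sqrt n$. For this $k$, $\chi\|v_k\|\le\|h_k\|+2R/n\le17R/\sqrt n$.

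(ii) Put $\gamma_n=\|g_n-g_{n-1}\|$ and $e_n=(r_n-(1-\theta_n)r_{n-1})/\theta_n$, with $\gamma_0=0$ and $r_0=y_0=0$. For $n\ge2$ we have $(1-\theta_n)\theta_{n-1}/\theta_n=\chi_{n-1}/\chi_n\le1$. Hence (11) gives $\|e_n\|\le\frac18(\gamma_n+\gamma_{n-1})$ for all $n\ge1$.

Step 3 reads $y_n=(1-\theta_n)y_{n-1}-\theta_n(g_n-e_n)$. For $n\ge2$ this means

$$y_n-y_{n-1}=-\frac{\chi_n}{\Lambda_{n-1}}(y_n+g_n-e_n)=-\frac{\chi_n}{\Lambda_n}(y_{n-1}+g_n-e_n).$$

Since $T$ is monotone, $\langle v_n,y_n-y_{n-1}\rangle\ge\langle v_{n-1},y_n-y_{n-1}\rangle$. Multiplying by $\Lambda_n\Lambda_{n-1}/\chi_n$, we find

$$\langle g_n,y_n+g_n-e_n\rangle\le\langle g_{n-1},y_{n-1}+g_n-e_n\rangle.$$

This also holds for $n=1$, when both sides vanish. With $E_n=\langle g_n,y_n\rangle+\frac12\|g_n\|^2$, it becomes

$$E_n-E_{n-1}\le-\tfrac12\gamma_n^2+\langle g_n-g_{n-1},e_n\rangle\le-\tfrac5{16}\gamma_n^2+\tfrac1{16}\gamma_{n-1}^2.$$

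Summation gives $E_n\le E_0=0$. By (3), $\langle g_n,y_n\rangle\ge\langle g_n,x^*\rangle\ge-R\|g_n\|$. Hence $\|g_n\|\le2R$. ■

We can now prove strong convergence.

**Theorem 3.1:** *Assume (C1)–(C3); this covers every problem in Theorem 1.1. For any $\chi_0>0$, Algorithm 3.2 restarts only finitely often, and the sequences $\{x_n\}$ and $\{y_n\}$ of its last cycle converge strongly to the minimum-norm element $x^*$ of $\mathrm{VI}(C,A)$.*

**Proof:** Each call of Algorithm 3.1 ends, by Lemma 3.1. After the first restart the step never increases, and each restart halves it. By Lemma 3.2, a restart requires $\chi_nM>1/300$. So there is a last cycle. It is infinite, and in it $\sum\theta_n=\infty$.

By (12), $V_n\le(1-\theta_n)V_{n-1}+\theta_n\beta_n$ for $n\ge2$, where

$$\beta_n=2\langle x^*,x^*-y_n\rangle-\frac{\|h_n\|^2}{4\theta_n}.$$

Suppose that $\beta_n\ge\delta>0$ along a subsequence. Along it, (13) gives $\|h_n\|^2\le48R^2\theta_n$, and therefore

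$$\|v_n\|\le\frac{\|h_n\|+\theta_nR}{\chi_n}\le\frac{8R}{\sqrt{\chi_n\Lambda_n}}\le\frac{8R}{\chi_1\sqrt n}\to0.$$

Since $\{y_n\}$ is bounded, a further subsequence converges weakly to some $z$, and $z\in\Omega$ by (C3). Then $\delta\le2\langle x^*,x^*-z\rangle\le0$, because $x^*=P_\Omega0$. This contradiction shows that $\limsup\beta_n\le0$.

Lemma 2.2 gives $V_n\to0$. Hence $x_n\to x^*$, and $y_n\to x^*$ by (15). ■

The same run satisfies the following bounds.

**Theorem 3.2:** *Assume (C1), (C2) and $L\chi_0\ge1$. For every $\varepsilon>0$, Algorithm 3.2 accepts a pair with $\|v_n\|\le\varepsilon$ within*

$$O\left(\sqrt{L\chi_0}+\sqrt{\frac{LR}\varepsilon}\Big(1+\frac{MR}\varepsilon\Big)^{3/2}\right)\tag{16}$$

*operations, counting all inner steps and restarts. If $A$ is monotone, the exponent $3/2$ can be replaced by $1/2$.*

**Proof:** Consider the run up to the first such pair, and put $X=\max\{\chi_0,16R/\varepsilon\}$. By (13), an accepted pair with $\|v_n\|>\varepsilon$ has $\chi_n<8R/\varepsilon$. Thus every step tried is at most $X$.

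If $M=0$, there is no restart. If $M>0$, Lemma 3.2 shows that all steps after the first restart exceed $1/(600M)$. In both cases $L\chi\ge1/600$ for every step $\chi$, so by Lemma 3.1 each call costs $O(\sqrt{L\chi})$ operations. The discarded trials add $O(\sqrt{L\chi_0})$ in total.

The steps of the first cycle form a geometric progression, so this cycle costs $O(\sqrt{LX})$.

By Lemma 3.4(i), a later cycle with step $\chi$ contains at most $1+(17R/(\chi\varepsilon))^2$ calls before it restarts or reaches the target. The steps of these cycles form a geometric progression with ratio $1/2$ in $(1/(600M),X]$. Their total cost is therefore

$$O\Big(\sum_\chi\Big(\sqrt{L\chi}+\frac{\sqrt L\,R^2}{\varepsilon^2\chi^{3/2}}\Big)\Big)=O\Big(\sqrt{LX}+\frac{L^{1/2}M^{3/2}R^2}{\varepsilon^2}\Big).$$

This proves (16). If $A$ is monotone, Lemma 3.4(ii) bounds the number of calls in such a cycle by $1+2R/(\chi\varepsilon)$. The sum is then $O(\sqrt{LX}+\sqrt{LM}\,R/\varepsilon)$. ■

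**Remark 3.2:** For the operator $Ax=(BB^{\mathsf T}+S+E)x$ of [7, Example 4.1], with $S$ skew-symmetric and $E$ diagonal and nonnegative, one can take $M=\|S\|$, however large $B$ is.

A small defect does not force monotonicity. On $C=[-1,1]^2$ let $Ax=((1+\delta x_2)x_1,0)$ with $0<\delta<1/2$. This is a positive function times a monotone operator, so it is pseudomonotone. It is not monotone, because the symmetric part of its Jacobian has determinant $-\delta^2x_1^2/4$. Here $L\ge1$, while $M=\sqrt2\,\delta$ is admissible.

## 4. Theoretical examples and lower bounds

In this section $C=\mathcal H=\ell^2$, so the residual of $z$ is $\|Az\|$. A *deterministic method* chooses points $z_1,z_2,\dots$, where $z_k$ is an arbitrary function of $Az_1,\dots,Az_{k-1}$. It may know $L$, $M$, $R$ and $\varepsilon$. Its *cost* is the first $k$ with $\|Az_k\|\le\varepsilon$.

**Theorem 4.1:** *There is an absolute constant $c>0$ with the following property. Let $L,R,\varepsilon>0$ and $0\le M\le L$, and fix a deterministic method.*

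*(i) There is a monotone affine $A$ satisfying (C1)–(C3), with $\|x^*\|\le R$, on which the cost is at least $c\sqrt{LR/\varepsilon}\,(1+MR/\varepsilon)^{1/2}$.*

*(ii) There is a sequentially weakly continuous $A$ satisfying (C1)–(C3), with $\|x^*\|\le R$, on which the cost is at least $c\sqrt{LR/\varepsilon}\,(1+MR/\varepsilon)^{3/2}$.*

Part (i) uses Nemirovsky's reduction to polynomial approximation [26]. Part (ii) uses the chain and rotation technique of [27].

### 4.1. A monotone example

**Lemma 4.1:** *Let $E=[0,L]\cup[-iM,iM]\subset\mathbb C$. If $P$ is a polynomial of degree at most $n$, $n\ge1$, and $|P|\le1$ on $E$, then*

$$|P'(0)|\le K_n:=8\min\{n^2/L,\ n/\sqrt{LM}\},$$

*where the second entry is $+\infty$ if $M=0$.*

**Proof:** Write $1-2\zeta/L=\cosh2\omega$ with $\operatorname{Re}\omega\ge0$. Bernstein's lemma for the interval $[0,L]$ (see [28]) states that $|P(\zeta)|\le e^{2n\operatorname{Re}\omega}$. Since $|\zeta|/L=|\sinh\omega|^2\ge(\operatorname{Re}\omega)^2$,

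$$\log|P(\zeta)|\le2n\sqrt{|\zeta|/L}.\tag{17}$$

Cauchy's estimate on $|\zeta|=L/n^2$ gives $|P'(0)|\le e^2n^2/L$. This proves the lemma when $n^2M\le L$.

Otherwise put $K=2n\sqrt{M/L}>2$. The segment $[-iM,iM]$ cuts the disc $|\zeta|<M$ into two halves. We have $\log|P|\le0$ on the segment and, by (17), $\log|P|\le K$ on the circle. On each half, the function $\frac4\pi|\operatorname{Re}\arctan(\zeta/M)|$ is bounded and harmonic, with boundary values $0$ on the open segment and $1$ on the open arc. The maximum principle gives

$$\log|P(\zeta)|\le\frac{4K}\pi|\operatorname{Re}\arctan(\zeta/M)|\le\frac{4K|\zeta|}{\pi M}.$$

The last step uses $|\operatorname{Re}\arctan u|=\frac12\arctan\frac{2|\operatorname{Re}u|}{1-|u|^2}\le\arctan|u|$ for $|u|<1$. Cauchy's estimate on $|\zeta|=\pi M/(4K)$ now gives $|P'(0)|\le(8e/\pi)\,n/\sqrt{LM}$. ■

**Proof of Theorem 4.1(i):** Fix $N\ge1$ and let $n=2N+1$. By Lemma 4.1 and the Hahn–Banach and Riesz theorems, there is a complex measure $\sigma$ on $E$ with $0<\|\sigma\|\le K_n$ such that $P'(0)=\int P\,d\sigma$ whenever $\deg P\le n$. Let $\nu$ be the average of $|\sigma|/\|\sigma\|$ and the uniform probability measure on $[0,L]$. By the Cauchy–Schwarz inequality,

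$$|P'(0)|\le\sqrt2\,K_n\|P\|_{L^2(\nu)},\qquad\deg P\le n.\tag{18}$$

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. It is separable and infinite-dimensional. Define

$$(\bar Ax)(\zeta)=\zeta\,(x(\zeta)-R).$$

This operator is affine, monotone and $L$-Lipschitz. It vanishes at the constant function $R$, whose norm is $R$. It has defect $M$, with $f(x)=\frac12\int\operatorname{Re}\zeta\,|x-R|^2d\nu$.

Let $W_j$ be the real span of $\zeta,\dots,\zeta^j$. Then $\dim W_j=j$ and $\bar A(W_j)\subset W_{j+1}$. For $x\in W_{2N}$, the function $\bar Ax$ is a polynomial of degree at most $n$ whose derivative at $0$ is $-R$. By (18) and $n\le3N$,

$$\|\bar Ax\|\ge\frac R{102}\max\Big\{\frac L{N^2},\frac{\sqrt{LM}}N\Big\},\qquad x\in W_{2N}.\tag{19}$$

We construct a linear isometry $U$ onto $\ell^2$ while the method runs. Define it arbitrarily on $W_1$. When $z_k$ is requested, extend $U$ from $W_{2k-1}$ to $W_{2k}$ so that $z_k\in U(W_{2k})$, and then extend it to $W_{2k+1}$. The answer $U\bar AU^{-1}z_k$ is now determined. After $N$ requests, extend $U$ to a surjective isometry and set $A=U\bar AU^{-1}$.

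This operator agrees with all the answers, and it satisfies (C1)–(C3) by Lemma 2.1. Each of $\|Az_1\|,\dots,\|Az_N\|$ is at least the right side of (19). That quantity exceeds $\varepsilon$ whenever

$$N<N^*:=\max\Big\{\sqrt{\tfrac{LR}{102\,\varepsilon}},\ \tfrac{\sqrt{LM}\,R}{102\,\varepsilon}\Big\}.$$

Taking the largest such $N$ shows that the cost is at least $N^*$. If $N^*\le1$, this is trivial. ■

### 4.2. An example with Minty solutions

**Proof of Theorem 4.1(ii):** If $MR<146\,\varepsilon$, the claim follows from (i). Otherwise put

$$k=\lfloor\sqrt{L/M}\rfloor\ge1,\qquad\delta=84\,\varepsilon/M,\qquad m=\lfloor R^2/(3\delta^2)\rfloor\ge1.$$

Let $Q$ be the Laplacian of the path with $3k$ vertices. It is tridiagonal and positive semidefinite, and $\|Q\|\le4$. Its kernel is spanned by $e=k^{-1/2}(1,\dots,1)$, and its least positive eigenvalue is $4\sin^2(\pi/(6k))\ge k^{-2}$.

Let $a$ and $b$ be $k^{-1/2}$ times the indicator vectors of the first $k$ and the last $k$ coordinates. They are unit vectors, $\langle a,e\rangle=\langle b,e\rangle=1$, and $\|e\|=\sqrt3$. Let $\varphi(t)=P_{[-1,1]}(t)$ and $\psi(t)=P_{[0,1]}(2t)$. For $x=(x^1,\dots,x^m)\in(\mathbb R^{3k})^m$, with the convention $x^0=e$, define

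$$(\bar Ax)^j=k^2Qx^j+\psi(\langle b,x^{j-1}\rangle)\,\varphi(\langle a,x^j\rangle-1)\,a.$$

The first terms form a convex gradient with Lipschitz constant $4k^2$, and the second terms form a $3$-Lipschitz map. Since $\psi\ge0$ and $t\varphi(t)\ge0$, the point $\bar p=(e,\dots,e)$ satisfies $\langle\bar Ax,x-\bar p\rangle\ge0$ for all $x$.

Suppose that $\gamma:=\|\bar Ax\|\le1/12$ and $\langle b,x^{j-1}\rangle\ge1/2$. Pairing $(\bar Ax)^j$ with $e$ gives $|\varphi(\langle a,x^j\rangle-1)|\le\sqrt3\gamma<1$. Hence

$$|\langle a,x^j\rangle-1|\le\sqrt3\,\gamma,\qquad\|k^2Qx^j\|\le(1+\sqrt3)\gamma.$$

The component of $x^j$ orthogonal to $e$ thus has norm at most $(1+\sqrt3)\gamma$. Since $b-a\perp e$ and $\|b-a\|=\sqrt2$, we obtain $|\langle b,x^j\rangle-1|\le6\gamma\le1/2$. By induction on $j$,

$$\|\bar Ax\|\le1/12\ \Longrightarrow\ \langle b,x^m\rangle\ge1/2.\tag{20}$$

The same argument with $\gamma=0$ shows that $\bar p$ is the only zero of $\bar A$.

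Let $W_0=\{0\}$. For $i=(j-1)k+t$ with $1\le j\le m$ and $1\le t\le k$, let $W_i$ consist of the vectors supported on the blocks $1,\dots,j-1$ and the first $k+t$ coordinates of block $j$. Such a vector has $\langle b,x^j\rangle=0$, so $\bar Ax$ vanishes on all later blocks. As $Q$ is tridiagonal, $\bar A(W_{i-1})\subset W_i$ for $1\le i\le mk$. By (20), $\|\bar Ax\|>1/12$ on $W_{mk}$.

For a linear isometry $U:(\mathbb R^{3k})^m\to\ell^2$, set

$$Ax=\frac{M\delta}7\,U\bar A(U^*x/\delta).$$

This operator is $L$-Lipschitz, has defect $M$, and maps weakly convergent sequences to strongly convergent ones. Its zero set is $\delta U\bar p+\ker U^*$, and all its zeros lie in $\Omega$. So (C1)–(C3) hold, and $\|x^*\|=\delta\sqrt{3m}\le R$.

It remains to choose $U$. When $z_i$ is requested, $i\le mk$, define $U$ on $W_i\ominus W_{i-1}$ with range orthogonal to $U(W_{i-1})$ and to $z_1,\dots,z_i$. At the end, define it on $W_{mk}^\perp$ in the same way. Then $U^*z_i\in W_{i-1}$, so $Az_i$ depends only on the part of $U$ already chosen, and $\|Az_i\|>M\delta/84=\varepsilon$. The cost therefore exceeds

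$$mk\ge\frac{L^{1/2}M^{3/2}R^2}{12\cdot84^2\,\varepsilon^2}.$$

Since $MR\ge146\,\varepsilon$, this proves (ii). ■

**Remark 4.1:** The operator in (i) satisfies the hypotheses of Theorem 1.1. We do not claim that the operator in (ii) is pseudomonotone. For the class of Theorem 1.1, our upper and lower bounds thus agree, up to constants and the start-up term, when $\varepsilon\ge MR$. For smaller $\varepsilon$ they differ by a factor of order $MR/\varepsilon$.

## 5. Two applications

Both applications in [7] are convex minimization problems. For such problems the results take the following form.

**Corollary 5.1:** *Let $A=\nabla f$, where $f$ is convex, attains its minimum on $C$, and has an $L$-Lipschitz gradient on $C$ with $L\chi_0\ge1$. Let $\hat y_N$ be the latest point accepted by Algorithm 3.2 after $N$ operations. Then $\hat y_N$ converges strongly to the minimum-norm minimizer $x^*$, and*

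$$\operatorname{dist}(0,T\hat y_N)=O(LR/N^2),\qquad f(\hat y_N)-f(x^*)=o(N^{-2}).$$

**Proof:** Conditions (C1) and (C2) hold with $M=0$. Condition (C3) follows by passing to the limit in $\langle Ay-v_k,y-y_k\rangle\ge0$. By Lemma 3.2 there is no restart, and Theorem 3.1 gives strong convergence.

If $\hat y_N=y_n$, then call $n+1$ is unfinished, so $N=O(\sqrt{L\chi_n})$ by Lemma 3.1. Lemma 3.4(ii) gives $\|v_n\|\le2R/\chi_n=O(LR/N^2)$. Finally, $f(y_n)-f(x^*)\le\langle v_n,y_n-x^*\rangle$ and $y_n\to x^*$. ■

**Optimal control.** In [7, Section 5.1], one minimizes $\Phi(x(T))$ over controls in a box of $L_2([0,T],\mathbb R^m)$, subject to linear dynamics. For bounded coefficient matrices, the terminal state is a continuous affine function of the control. If $\Phi$ is convex with a Lipschitz gradient, a minimizer exists by weak compactness and Corollary 5.1 applies. The computed controls are feasible and converge in $L_2$ to the optimal control of least energy, with cost error $o(N^{-2})$.

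**Signal processing.** In [7, Section 5.2], one minimizes $\frac12\|\mathbf Bx-\mathbf y\|^2$ over an $\ell_1$ ball. Corollary 5.1 gives convergence to the minimizer of least Euclidean norm, with objective error $o(N^{-2})$.

## 6. Conclusions

Under the hypotheses of Tan and Li, strong convergence to the minimum-norm solution is compatible with acceleration. The gain is governed by the Lipschitz distance from the operator to the convex gradients, and one algorithm obtains it without knowing that distance. Its bounds are optimal among deterministic methods in $\ell^2$ for monotone problems and for the class (C1)–(C3). The exact complexity for pseudomonotone operators when $\varepsilon\ll MR$ remains open. The numerical constants were chosen to keep the proofs short, and we make no claim about practical performance.

## References

[1] Korpelevich GM. The extragradient method for finding saddle points and other problems. Èkonom i Mat Metody. 1976;12:747–756.

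[2] Tseng P. A modified forward-backward splitting method for maximal monotone mappings. SIAM J Control Optim. 2000;38:431–446.

[3] He BS. A class of projection and contraction methods for monotone variational inequalities. Appl Math Optim. 1997;35:69–76.

[4] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl. 2011;148:318–335.

[5] Nesterov Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math Dokl. 1983;27:372–376.

[6] Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci. 2009;2:183–202.

[7] Tan B, Li S. Modified inertial projection and contraction algorithms with non-monotonic step sizes for solving variational inequalities and their applications. Optimization. 2022. DOI:10.1080/02331934.2022.2123705.

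[8] Dang CD, Lan G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput Optim Appl. 2015;60:277–310.

[9] Diakonikolas J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT; 2020.

[10] Yoon T, Ryu EK. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML; 2021.

[11] Cai Y, Oikonomou A, Zheng W. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. ICML; 2024.

[12] Ji Y, Lan G, Zhu J. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188; 2026.

[13] Shen L, Kılınç-Karzan F. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662; 2026.

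[14] Ou H, Themelis A, Latafat P. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936; 2026.

[15] Chen Y, Lan G, Ouyang Y. Accelerated schemes for a class of variational inequalities. Math Program. 2017;165:113–149.

[16] Azizian W, Scieur D, Mitliagkas I, et al. Accelerating smooth games by manipulating spectral shapes. AISTATS; 2020.

[17] Liu M, Rafique H, Lin Q, et al. First-order convergence theory for weakly-convex-weakly-concave min-max problems. J Mach Learn Res. 2021;22(169):1–34.

[18] Solodov MV, Svaiter BF. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 1999;7:323–345.

[19] Lee S, Kim D. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. NeurIPS; 2021.

[20] Tran-Dinh Q, Luo Y. Halpern-type accelerated and splitting algorithms for monotone inclusions. arXiv:2110.08150; 2021.

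[21] Auslender A, Teboulle M. Interior gradient and proximal methods for convex and conic optimization. SIAM J Optim. 2006;16:697–725.

[22] Allen-Zhu Z. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS; 2018.

[23] Lan G, Ouyang Y, Zhang Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139; 2023.

[24] Carmon Y, Duchi JC, Hinder O, et al. Accelerated methods for nonconvex optimization. SIAM J Optim. 2018;28:1751–1772.

[25] Xu HK. Iterative algorithms for nonlinear operators. J London Math Soc. 2002;66:240–256.

[26] Nemirovsky AS. Information-based complexity of linear operator equations. J Complexity. 1992;8:153–175.

[27] Carmon Y, Duchi JC, Hinder O, et al. Lower bounds for finding stationary points I. Math Program. 2020;184:71–120.

[28] Ransford T. Potential theory in the complex plane. Cambridge: Cambridge University Press; 1995.
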